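\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\sL}{\mathsf{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the bias expansion for the modified conditional sum-of-squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent K{\i}l{\i}n\c{c} and Massmann obtained the bias of the conditional sum-of-squares estimator in a type-II fractional model with short-run dynamics and an unknown level, and showed that rescaling the objective function removes the part of the bias due to the level. We give a short, self-contained proof of their theorem. Filters are treated as triangular Toeplitz matrices, so that a single expansion covers all three of their estimators, for stationary and non-stationary data alike. A damping filter yields consistency, with a rate, without dividing the parameter space into regions. The expansion is proved for the actual expectations of the estimators, under the original assumption of four moments.
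\end{abstract}

\section{Introduction}

Type-II fractional models describe stationary and non-stationary time series within one parametric family, and they are commonly fitted by conditional sum-of-squares (CSS). Consistency of the CSS estimator over an arbitrary compact range of the memory parameter is due to \citet{HR} and, in the presence of deterministic terms, to \citet{HN}. For purely fractional processes, higher-order properties were studied by \citet{LP}, who consider Gaussian maximum likelihood under stationarity, and by \citet{JN}, who find the bias of the CSS estimator under non-stationarity. \citet{RV} correct the bias caused by fixed effects in fractional panels.

The closest work to ours is \citet{KM}, henceforth KM. They allow for general short-run dynamics and an unknown level and, building on \citet{MT}, introduce a modified CSS (MCSS) estimator with an unbiased score. Their main result, Theorem 2.3, splits the bias of the CSS estimator into a score bias and an intrinsic bias. It also states that only the latter remains if the level is known or if the MCSS estimator is used. The proof rests on the consistency theorem of \citet{HN} and on twenty-five lemmata, in which derivatives are approximated term by term and the stationary and non-stationary regions are treated separately.

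Our aim is a simpler proof of that theorem. The estimator and the bias formulae are those of KM, but none of their lemmata and no earlier consistency theorem is used. There are three simplifications.

First, the residual filter is represented by a single power series. Truncated filters multiply exactly as their power series do, so all moments in the intrinsic bias follow from one trace formula. The memory parameter and the short-run parameters need not be distinguished.

Secondly, estimating the level and modifying the objective function are both treated as perturbations of the problem with known level. It suffices that the perturbation and its first two derivatives are $o(T^{1/2})$ in root mean square. Crude norm bounds show this whatever the memory parameter. Stationarity matters only for the limit of one deterministic ratio.

Thirdly, passing the residuals through a filter whose gain is at most one can only reduce their sum of squares. A suitable filter removes the singularity at frequency zero for all parameter values at once, and consistency becomes a short-memory problem.

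The last step also shows that the estimators leave any fixed neighbourhood of the true value with probability $o(T^{-1})$. KM follow the usual practice of expanding the estimator up to an $o_P$ remainder and taking the expectation of the terms retained. We prove in addition that the remainder is negligible in mean.

Section \ref{sec:main} states the result and relates the argument to earlier ones, and Section \ref{sec:disc} concludes. The proof is given in full in the appendix.

\section{The bias of the CSS and MCSS estimators}\label{sec:main}

\subsection{The model}

Write $(1-z)^{-a}=\sum_{n\ge0}\pi_n(a)z^n$ and $\Delta_+^{-a}v_t=\sum_{n=0}^{t-1}\pi_n(a)v_{t-n}$. The observations are
\begin{equation}\label{model}
x_t=\mu_0+\Delta_+^{-d_0}\,\omega(L;\varphi_0)\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
where $L$ is the lag operator and $\omega(z;\varphi)$, $\varphi\in\mathbb R^p$, is a power series with absolutely summable real coefficients and $\omega(0;\varphi)=1$. Put $\phi=1/\omega$ and $\vartheta=(d,\varphi')'$.

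We denote the $n$th coefficient of a power series $f$ by $f[n]$ and let $\ip fg=\sum_{n\ge0}f[n]g[n]$. The central object is the filter that maps innovations to residuals,
\begin{equation}\label{k}
k(z;\vartheta)=(1-z)^{d-d_0}\,\phi(z;\varphi)\,\omega(z;\varphi_0).
\end{equation}
Its partial derivatives with respect to $\vartheta$, evaluated at $\vartheta_0$, are the power series $k_i$, $k_{ij}$ and $k_{ijl}$, where $i,j,l=1,\dots,p+1$.

\begin{assumption}\label{as1}
For $t\ge1$ the $\epsilon_t$ are IID with mean zero, variance $\sigma_0^2>0$ and $E\epsilon_t^4<\infty$. For $t\le0$, $\epsilon_t=0$.
\end{assumption}

\begin{assumption}\label{as2}
The point $\vartheta_0$ is interior to $\Theta=[\nabla_1,\nabla_2]\times\Phi$, where the interval is finite and $\Phi\subset\mathbb R^p$ is compact and convex. The level ranges over $\mathbb R$.
\end{assumption}

\begin{assumption}\label{as3}
For some $\varsigma\in(1/2,1]$ the following hold.
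\begin{enumerate}
\item[(i)] If $\varphi\in\Phi$ and $\varphi\ne\varphi_0$, then $|\omega(e^{i\lambda};\varphi)|\ne|\omega(e^{i\lambda};\varphi_0)|$ on a set of $\lambda$ of positive measure.
\item[(ii)] On $\Phi$, $\omega(z;\varphi)$ has no zero in $|z|\le1$, and $\omega(e^{i\lambda};\varphi)$ is continuous in $\varphi$ and has a $\lambda$-derivative in $\mathrm{Lip}(\varsigma)$.
\item[(iii)] On a closed ball $\Phi_0$ about $\varphi_0$, $\omega(e^{i\lambda};\varphi)$ has continuous $\varphi$-derivatives up to order three, each with a $\lambda$-derivative in $\mathrm{Lip}(\varsigma)$.
\item[(iv)] The matrix $A$ with entries $A_{ij}=\ip{k_i}{k_j}$ is nonsingular.
\end{enumerate}
\end{assumption}

These are Assumptions 2.1 to 2.4 of KM, except that we do not yet exclude $d_0=1/2$. The Lipschitz constants are understood not to depend on $\varphi$. This is how the conditions are used by KM (Lemma A.7) and by \citet[eqs.\ (2.1)--(2.2)]{HR}, whose bounds on the coefficients of $\omega$ and $\phi$ are uniform in $\varphi$.

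\subsection{The estimators}

Let $c_t(\vartheta)$ be the coefficient of $z^{t-1}$ in $(1-z)^{d-1}\phi(z;\varphi)$, and define
\[
L(\vartheta,\mu)=\frac12\sum_{t=1}^T\bigl(\phi(L;\varphi)\Delta_+^dx_t-\mu c_t(\vartheta)\bigr)^2,
\qquad
m(\vartheta)=\Bigl(\sum_{t=1}^Tc_t^2(\vartheta)\Bigr)^{1/(T-1)},
\]
with all pre-sample values equal to zero. The CSS estimator $\hat\vartheta$, the CSS estimator with known level $\hat\vartheta_{\mu_0}$ and the MCSS estimator $\hat\vartheta_m$ are any measurable minimisers over $\Theta$ of, respectively,
\begin{equation}\label{objectives}
L^*(\vartheta)=\min_\mu L(\vartheta,\mu),\qquad
L^*_{\mu_0}(\vartheta)=L(\vartheta,\mu_0),\qquad
L^*_m(\vartheta)=m(\vartheta)L^*(\vartheta).
\end{equation}

\subsection{Asymptotic biases}

For $i=1,\dots,p+1$, define the matrices $F_i$, $G_i$ and $C_{0,i}$ by their $(j,l)$ entries
\begin{equation}\label{FGC}
\begin{gathered}
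(F_i)_{jl}=\ip{k_{ij}}{k_l},\qquad
(G_i)_{jl}=\ip{k_i}{k_jk_l}+\ip{k_j}{k_ik_l},\\
(C_{0,i})_{jl}=\ip{k_{ij}}{k_l}+\ip{k_{il}}{k_j}+\ip{k_{jl}}{k_i}.
\end{gathered}
\end{equation}
Together with $A$, these are the matrices that KM list block by block. To see this, note that $k_1=\log(1-z)$ and $k_{1j}=k_1k_j$. In their notation, therefore, for $n\ge1$,
\begin{gather*}
k_1[n]=-1/n,\qquad k_{11}[n]=D_{dd}\pi_n(0),\qquad k_{1+i}[n]=b_{\varphi_in},\\
k_{1,1+i}[n]=-h_{d\varphi_in},\qquad k_{1+i,1+j}[n]=b_{\varphi_i\varphi_jn}.
\end{gather*}
Below, $\iota$ is a vector of ones, $\odot$ is the Hadamard product, $\Psi$ is the digamma function, $D_\vartheta$ is the gradient, and $(v_i)_i$ is the column vector with entries $v_1,\dots,v_{p+1}$.

\begin{theorem}[KM, Theorem 2.3]\label{thm}
Suppose that \eqref{model} and Assumptions \ref{as1} to \ref{as3} hold and that $d_0\ne1/2$. Then
\begin{align}
E(\hat\vartheta-\vartheta_0)&=\mathcal S_T(\vartheta_0)+\mathcal B_T(\varphi_0)+o(T^{-1}),\label{b1}\\
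E(\hat\vartheta_{\mu_0}-\vartheta_0)&=\mathcal B_T(\varphi_0)+o(T^{-1}),\label{b2}\\
E(\hat\vartheta_m-\vartheta_0)&=\mathcal B_T(\varphi_0)+o(T^{-1}).\label{b3}
\end{align}
The intrinsic bias is given by
\begin{equation}\label{B}
T\mathcal B_T(\varphi_0)=A^{-1}\Bigl(\iota'\bigl(A^{-1}\odot(G_i+F_i)\bigr)\iota-\tfrac12\,\iota'\bigl((A^{-1}C_{0,i}A^{-1})\odot A\bigr)\iota\Bigr)_i
\end{equation}
and the score bias by
\begin{equation}\label{S}
T\mathcal S_T(\vartheta_0)=
\begin{cases}
A^{-1}\dfrac{\sum_{t=1}^\infty c_t(\vartheta_0)D_\vartheta c_t(\vartheta_0)}{\sum_{t=1}^\infty c_t^2(\vartheta_0)},&d_0>1/2,\\[3ex]
A^{-1}\begin{pmatrix}-\log T+\Psi(1-d_0)+(1-2d_0)^{-1}\\ D_\varphi\phi(1;\varphi_0)/\phi(1;\varphi_0)\end{pmatrix},&d_0<1/2.
\end{cases}
\end{equation}
In particular, $\mathcal B_T(\varphi_0)=O(T^{-1})$, while $\mathcal S_T(\vartheta_0)$ is $O(T^{-1})$ if $d_0>1/2$ and $O(T^{-1}\log T)$ if $d_0<1/2$.
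\end{theorem}

The restriction $d_0\neq1/2$ is needed only to approximate the deterministic vector
\begin{equation}\label{tau}
\tau_T=\frac{\sum_{t=1}^Tc_t(\vartheta_0)D_\vartheta c_t(\vartheta_0)}{\sum_{t=1}^Tc_t^2(\vartheta_0)}.
\end{equation}
The same proof therefore covers the boundary case, which KM leave open.

\begin{corollary}\label{cor}
Suppose that \eqref{model} and Assumptions \ref{as1} to \ref{as3} hold, with $d_0=1/2$ permitted. Then \eqref{b2} and \eqref{b3} hold, and \eqref{b1} holds with $T^{-1}A^{-1}\tau_T$ in place of $\mathcal S_T(\vartheta_0)$.
\end{corollary}

\subsection{A special case}

In the ARFIMA$(0,d,0)$ model, $k=(1-z)^{d-d_0}$. With $\zeta_q=\sum_{n\ge1}n^{-q}$ we have $A=\zeta_2$ and, by Euler's identity, $\ip{k_1^2}{k_1}=-2\sum_{n\ge2}n^{-2}\sum_{j=1}^{n-1}j^{-1}=-2\zeta_3$. By \eqref{FGC}, $F_1$, $G_1$ and $C_{0,1}$ are one, two and three times this number. Hence $T\mathcal B_T=-3\zeta_3/\zeta_2^2$, in agreement with \citet{JN} and KM.

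\subsection{Relationship with other approaches}

Computing a bias from a second-order expansion of the score is classical, see \citet{Law}. It is the method of \citet{JN} and KM, and the formula for the expected score in Lemma \ref{lem:score} below is due to KM. \citet{Bao} writes the score and its derivatives as quadratic forms in the innovations to find the bias in ARMA models, and we do the same here. Our bound on quadratic forms is a variant of the inequalities of \citet{Whi}.

The damping filter is modelled on a device of \citet{Han}, who adds a small constant to the spectral density in a Whittle criterion and then lets it decrease to zero. We implement this idea with a causal filter, so that the resulting inequality holds exactly for the truncated sum of squares. The identification argument is the standard one, as in \citet[eq.\ (2.10)]{HR}. Their consistency proof, however, uses different arguments on four ranges of $d$ and gives no rate. Rates and moment bounds are obtained by \citet{CHI} for ARFIMA models with no estimated level. Their moment bounds require a smoothness condition on the distribution of the errors and more than four moments. Neither is needed for Theorem \ref{thm}.

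\section{Discussion and outlook}\label{sec:disc}

The proof explains why the three estimators have the same intrinsic bias. Near $\vartheta_0$ their objective functions differ by $o(T^{1/2})$, and such a difference affects the bias at order $T^{-1}$ only through the expectation of its gradient. The known-level problem involves $d$ only through $d-d_0$, which is why the intrinsic bias does not depend on $d_0$.

Like Theorem 2.3 of KM, our result concerns independent innovations and zero pre-sample values. We have not treated the further bias terms that KM derive for other initialisations. It would be natural to try handling these, and deterministic trends, as additional perturbations.

\begin{thebibliography}{99}

\bibitem[Bao(2016)]{Bao}
Bao, Y. (2016). Finite-sample bias of the conditional Gaussian maximum likelihood estimator in ARMA models. In \emph{Essays in Honor of Aman Ullah}, Advances in Econometrics, vol.\ 36. Emerald.

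\bibitem[Burkholder(1973)]{Bur}
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{The Annals of Probability} 1, 19--42.

\bibitem[Chan, Huang and Ing(2013)]{CHI}
Chan, N. H., S.-F. Huang and C.-K. Ing (2013). Moment bounds and mean squared prediction errors of long-memory time series. \emph{The Annals of Statistics} 41, 1268--1298.

\bibitem[Hannan(1973)]{Han}
Hannan, E. J. (1973). The asymptotic theory of linear time-series models. \emph{Journal of Applied Probability} 10, 130--145.

\bibitem[Hualde and Nielsen(2020)]{HN}
Hualde, J. and M. {\O}. Nielsen (2020). Truncated sum of squares estimation of fractional time series models with deterministic trends. \emph{Econometric Theory} 36, 751--772.

\bibitem[Hualde and Robinson(2011)]{HR}
Hualde, J. and P. M. Robinson (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. \emph{The Annals of Statistics} 39, 3152--3181.

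\bibitem[Johansen and Nielsen(2016)]{JN}
Johansen, S. and M. {\O}. Nielsen (2016). The role of initial values in conditional sum-of-squares estimation of nonstationary fractional time series models. \emph{Econometric Theory} 32, 1095--1139.

\bibitem[K{\i}l{\i}n\c{c} and Massmann(2026)]{KM}
K{\i}l{\i}n\c{c}, M. R. and M. Massmann (2026). The modified conditional sum-of-squares estimator for fractionally integrated models. Accepted by the \emph{Journal of Econometrics}. arXiv:2404.12882, version dated 12 March 2026.

\bibitem[Lawley(1956)]{Law}
Lawley, D. N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika} 43, 295--303.

\bibitem[Lieberman and Phillips(2004)]{LP}
Lieberman, O. and P. C. B. Phillips (2004). Expansions for the distribution of the maximum likelihood estimator of the fractional difference parameter. \emph{Econometric Theory} 20, 464--484.

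\bibitem[McCullagh and Tibshirani(1990)]{MT}
McCullagh, P. and R. Tibshirani (1990). A simple method for the adjustment of profile likelihoods. \emph{Journal of the Royal Statistical Society, Series B} 52, 325--344.

\bibitem[Robinson and Velasco(2015)]{RV}
Robinson, P. M. and C. Velasco (2015). Efficient inference on fractionally integrated panel data models with fixed effects. \emph{Journal of Econometrics} 185, 435--452.

\bibitem[Whittle(1960)]{Whi}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications} 5, 302--305.

\bibitem[Zygmund(1977)]{Zyg}
Zygmund, A. (1977). \emph{Trigonometric Series}. Cambridge University Press.

\end{thebibliography}

\appendix
\section{Appendix}

Appendix \ref{ap1} puts the objective functions in matrix form. Appendix \ref{ap2} collects elementary bounds and evaluates the expected scores. Appendix \ref{ap3} controls the objective functions near to and away from $\vartheta_0$, and Appendix \ref{ap4} completes the proof.

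Assumptions \ref{as1} to \ref{as3} are in force throughout. Rescaling $x_t$ and $\mu_0$ leaves the estimators unchanged, so we take $\sigma_0=1$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, $|\cdot|_F$ for the Frobenius norm, $|f|_q$ for the $\ell^q$ norm of the coefficients of $f$, and $\|X\|_q=(E|X|^q)^{1/q}$. Constants $C$ depend neither on $T$ nor on $\vartheta$. A series $f$ has \emph{order} $n^{-\beta}$ if $|f[n]|\le C(1+n)^{-\beta}$ for all $n\ge0$.

\subsection{The objective functions and their derivatives}\label{ap1}

Let $\sL$ be the $T\times T$ lag matrix, with ones just below the diagonal and zeros elsewhere, and let $f(\sL)=\sum_{n<T}f[n]\sL^n$. The vector $f(\sL)v$ lists the first $T$ coefficients of $f(z)\sum_tv_tz^{t-1}$. Thus $f(\sL)g(\sL)=(fg)(\sL)$, and
\begin{equation}\label{norm}
|f(\sL)|\le\sum_{n<T}|f[n]|,\qquad\qquad |f(\sL)|\le\sup_{|z|=1}|f(z)|\quad\text{if }|f|_1<\infty,
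\end{equation}
the second bound by Parseval's identity. Counting entries gives
\begin{equation}\label{trace}
T^{-1}\tr\bigl(f(\sL)'g(\sL)\bigr)=\sum_{n<T}\Bigl(1-\frac nT\Bigr)f[n]g[n]\to\ip fg\qquad\text{if }|f|_2,|g|_2<\infty.
\end{equation}

Put $K=k(\sL;\vartheta)$, $\epsilon=(\epsilon_1,\dots,\epsilon_T)'$ and $c=(c_1,\dots,c_T)'$. Then $c(\vartheta)=Kc(\vartheta_0)$, and by \eqref{model} the residual vector is $K\epsilon-(\mu-\mu_0)c(\vartheta)$. Since $c_1=1$, we have $m\ge1$ and may define the unit vector $v=c(\vartheta_0)/|c(\vartheta_0)|$. Projecting $K\epsilon$ on $Kv$ gives
\begin{equation}\label{UV}
L^*_{\mu_0}=\tfrac12|K\epsilon|^2,\qquad L^*=L^*_{\mu_0}-\frac{U^2}{2V},\qquad\text{where } U=(Kv)'K\epsilon,\quad V=|Kv|^2.
\end{equation}

At $\vartheta_0$, $K$ is the identity matrix. Its derivatives $K_i=k_i(\sL)$, $K_{ij}=k_{ij}(\sL)$ and $K_{ijl}=k_{ijl}(\sL)$ are strictly lower triangular, because $k(0;\vartheta)=1$ for all $\vartheta$. The gradient $s$, the Hessian $H$ and the matrices of third derivatives $J_i$ of $T^{-1}L^*_{\mu_0}$ at $\vartheta_0$ are
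\begin{equation}\label{derivs}
\begin{gathered}
s_i=T^{-1}\epsilon'K_i\epsilon,\qquad H_{ij}=T^{-1}\epsilon'(K_i'K_j+K_{ij})\epsilon,\\
(J_i)_{jl}=T^{-1}\epsilon'(K_{ij}'K_l+K_{il}'K_j+K_{jl}'K_i+K_{ijl})\epsilon.
\end{gathered}
\end{equation}

\subsection{Preliminary results}\label{ap2}

\subsubsection{Coefficients and quadratic forms}

The Euler--Gauss product for the gamma function states that
\begin{equation}\label{gauss}
n^{1-a}\pi_n(a)\to1/\Gamma(a)\qquad\text{locally uniformly in }a\in\mathbb C.
\end{equation}
Hence $|\pi_n(a)|\le C(1+n)^{\re a-1}$ on compact sets. Also, for $\beta\le3/2$,
\begin{equation}\label{conv}
\sum_{j=0}^n(1+j)^{-3/2}(1+n-j)^{-\beta}\le2\sum_{j\le n/2}(1+j)^{-3/2}(1+n-j)^{-\beta}\le C(1+n)^{-\beta},
\end{equation}
since for $j\le n/2$ the term with index $n-j$ is at most the term with index $j$. So multiplication by a series of order $n^{-3/2}$ preserves the order $n^{-\beta}$.

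\begin{lemma}\label{lem:coef}
Let $\psi(z;\varphi)$ be $\phi(z;\varphi)$, $\phi(z;\varphi)\omega(z;\varphi_0)$ or $\omega(z;\varphi)\phi(z;\varphi_0)$. Let $b_1\le b_2$, $\beta<1+b_1$ and $\beta\le3/2$. Then $(1-z)^b\psi(z;\varphi)$ has coefficients that are continuous in $(b,\varphi)$, and has order $n^{-\beta}$ uniformly on $[b_1,b_2]\times\Phi$. On $[b_1,b_2]\times\Phi_0$ the same holds for its derivatives in $(b,\varphi)$ up to order three.
\end{lemma}

\begin{proof}
The $\lambda$-derivatives in Assumption \ref{as3} are uniformly H\"older continuous and integrate to zero, so they are uniformly bounded. Hence $\omega$ and its $\varphi$-derivatives are jointly continuous in $(\lambda,\varphi)$, $|\omega|$ is bounded away from zero, and $\psi$ inherits the smoothness in (ii) and (iii). A periodic function with derivative in $\mathrm{Lip}(\varsigma)$ has Fourier coefficients bounded by $Cn^{-1-\varsigma}$ times the Lipschitz constant \citep[p.~46]{Zyg}. Thus $\psi$ and its $\varphi$-derivatives have continuous coefficients and order $n^{-3/2}$.

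By \eqref{gauss} and Cauchy's estimates on circles of radius $1+b_1-\beta$, the series $(1-z)^b$ and its first three $b$-derivatives have order $n^{-\beta}$. Now apply \eqref{conv}.
\end{proof}

In particular $k_i$, $k_{ij}$ and $k_{ijl}$ have order $n^{-4/5}$. Series of this order have coefficients in $\ell^{4/3}$, and by Young's inequality the convolution of two $\ell^{4/3}$ sequences is in $\ell^2$. So $|k_jk_l|_2<\infty$, and all the inner products in \eqref{FGC} exist.

\begin{lemma}\label{lem:forms}
(a) Let $f$ and $g$ have order $n^{-4/5}$, and put $X_T=T^{-1}(f(\sL)\epsilon)'g(\sL)\epsilon-\ip fg$. Then the sequence $TX_T^2$ is uniformly integrable, and $P(|X_T|>\eta)=o(T^{-1})$ for every $\eta>0$.

(b) Let $e$ be a non-random unit vector and $\nu_n\ge0$. With the supremum taken over all $f,g$ such that $|f[n]|,|g[n]|\le\nu_n$ for all $n$,
\[
\Bigl\|\sup_{f,g}\bigl|(f(\sL)e)'g(\sL)\epsilon\bigr|\Bigr\|_4\le C\Bigl(\sum_{n<T}\nu_n\Bigr)^2.
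\]
\end{lemma}

\begin{proof}
For martingale differences $Y_t$, the inequalities of \citet{Bur} and Minkowski give
\begin{equation}\label{burk}
\Bigl\|\sum_tY_t\Bigr\|_4^2\le C\Bigl\|\sum_tY_t^2\Bigr\|_2\le C\sum_t\|Y_t\|_4^2.
\end{equation}
In particular $\|w'\epsilon\|_4\le C|w|$ for non-random $w$. This proves (b), since the supremum is at most $\sum_{j,n<T}\nu_j\nu_n|(\sL^je)'\sL^n\epsilon|$.

For (a), let $M=f(\sL)'g(\sL)$. Then $|M_{tu}|\le\chi_{t-u}$, where $\chi_j=\sum_n|f[n]g[n+j]|$ is square summable over $j\in\mathbb Z$ by Young's inequality. Hence $|M|_F^2\le CT$. By the identity in \eqref{trace},
\[
|EX_T|\le\sum_n\min(n/T,1)\,|f[n]g[n]|\le T^{-1/2}\sum_nn^{1/2}|f[n]g[n]|\le CT^{-1/2}.
\]
Given $\delta>0$, truncate and centre to write $\epsilon_t^2-1=\xi_t+\tilde\xi_t$, where both terms are mean-zero functions of $\epsilon_t$, $\xi_t$ is bounded and $\|\tilde\xi_t\|_2\le\delta$. Then
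\[
T(X_T-EX_T)=\sum_t\Bigl(M_{tt}\xi_t+\epsilon_t\sum_{u<t}(M_{tu}+M_{ut})\epsilon_u\Bigr)+\sum_tM_{tt}\tilde\xi_t.
\]
By independence and two applications of \eqref{burk}, the first sum has $L^4$ norm at most $C_\delta|M|_F$. The second has $L^2$ norm at most $\delta|M|_F$. For any event $B$, therefore,
\[
\|T^{1/2}X_T\mathbf 1_B\|_2\le C_\delta P(B)^{1/4}+C\delta,
\]
which gives uniform integrability. Finally, $TP(|X_T|>\eta)\le\eta^{-2}E\bigl(TX_T^2\,\mathbf 1\{TX_T^2>\eta^2T\}\bigr)\to0$.
\end{proof}

\subsubsection{The expected scores}

\begin{lemma}\label{lem:score}
(a) At $\vartheta_0$, $E(D_\vartheta L^*)=-\tau_T$ and $E(D_\vartheta L^*_{\mu_0})=E(D_\vartheta L^*_m)=0$.

(b) If $d_0\ne1/2$, then $A^{-1}\tau_T=T\mathcal S_T(\vartheta_0)+o(1)$.
\end{lemma}

\begin{proof}
(a) Write $D_i=\partial/\partial\vartheta_i$. First, $E(D_iL^*_{\mu_0})=\tr K_i=0$. Since $D_ic=K_ic$ at $\vartheta_0$, the $i$th entry of $\tau_T$ is $\tau_{Ti}=v'K_iv$. At $\vartheta_0$ we also have $U=v'\epsilon$, $D_iU=v'(K_i+K_i')\epsilon$, $V=1$ and $D_iV=2\tau_{Ti}$. By \eqref{UV},
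\[
E(L^*)=\frac{T-1}2,\qquad E(D_iL^*)=-E(UD_iU)+\tau_{Ti}E(U^2)=-\tau_{Ti}.
\]
As $D_im=2m\tau_{Ti}/(T-1)$, it follows that $E(D_iL_m^*)=0$.

(b) If $d_0>1/2$, then $c_t$ and $D_\vartheta c_t$ are square summable at $\vartheta_0$, by Lemma \ref{lem:coef} with $b=d_0-1$ and $1/2<\beta<\min(d_0,3/2)$. So both sums in \eqref{tau} converge.

Now let $d_0<1/2$. For $f$ of order $n^{-3/2}$ and complex $d$ with $\re d<1/2$, put $c_t^f(d)=\sum_{n<t}f[n]\pi_{t-1-n}(1-d)$. Then $t^dc_t^f(d)\to f(1)/\Gamma(1-d)$, boundedly on compact sets of $d$. Indeed, \eqref{gauss} and dominated convergence apply to the terms with $n<t/2$, while the others contribute at most $Ct^{\re d-3/2}\sum_{j=1}^tj^{-\re d}\le Ct^{-1/2}$. Hence, for two such series,
\[
W_T^{f,g}(d):=T^{2d-1}\sum_{t=1}^Tc_t^fc_t^g=\frac1T\sum_{t=1}^T\Bigl(\frac tT\Bigr)^{-2d}(t^dc_t^f)(t^dc_t^g)\to\frac{f(1)g(1)}{(1-2d)\Gamma(1-d)^2},
\]
again boundedly on compact sets. These functions are holomorphic, so by Vitali's theorem their derivatives converge as well. Take $f=\phi(\cdot;\varphi_0)$ and $g=D_{\varphi_i}\phi(\cdot;\varphi_0)$. At $d=d_0$ we obtain
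\[
\tau_{T1}+\log T=\frac{D_dW_T^{f,f}}{2W_T^{f,f}}\to\frac1{1-2d_0}+\Psi(1-d_0),
\qquad
\tau_{T,1+i}=\frac{W_T^{f,g}}{W_T^{f,f}}\to\frac{g(1)}{f(1)}.\qedhere
\]
\end{proof}

\subsection{Approximation of the objective functions}\label{ap3}

From now on $Q$ is any one of the three functions in \eqref{objectives}, and $\tilde\vartheta$ is the corresponding estimator.

\subsubsection{Near the true value}

Fix $\gamma=1/30$ and a closed ball $\cN\subset\Theta$ about $\vartheta_0$, of radius at most $\gamma/2$, on which $\varphi\in\Phi_0$. For a function $R$, let $|R|_\cN$ be the largest absolute value on $\cN$ of $R$ and its partial derivatives up to order two. Note that $|R_1R_2|_\cN\le4|R_1|_\cN|R_2|_\cN$. Put $y=(1-\sL)^{-2\gamma}\epsilon$. By Lemma \ref{lem:forms}(a) there is a constant $C_y$ such that
\begin{equation}\label{y}
\bigl\||y|^2\bigr\|_2\le CT,\qquad P(|y|^2>C_yT)=o(T^{-1}).
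\end{equation}

\begin{lemma}\label{lem:local}
(a) There is a bounded, non-decreasing, non-random function $\varpi$ with $\varpi(0+)=0$ such that, for all $T$, all $\vartheta\in\cN$ and every partial derivative $D^\alpha$ of order zero to three,
\[
|D^\alpha L^*_{\mu_0}(\vartheta)|\le C|y|^2,\qquad
|D^\alpha L^*_{\mu_0}(\vartheta)-D^\alpha L^*_{\mu_0}(\vartheta_0)|\le\varpi(|\vartheta-\vartheta_0|)\,|y|^2.
\]
(b) We have $m(\vartheta_0)\to1$ and $\bigl\||Q-L^*_{\mu_0}|_\cN\bigr\|_2=o(T^{1/2})$.
\end{lemma}

\begin{proof}
(a) Write $L^*_{\mu_0}=\frac12|g(\sL;\vartheta)y|^2$ with $g=(1-z)^{2\gamma}k$. By Lemma \ref{lem:coef}, each $D^\alpha g$ has continuous coefficients and order $n^{-1-\gamma}$ on $\cN$. By dominated convergence, it is a bounded continuous map from $\cN$ into $\ell^1$. Both claims follow from the product rule and the first bound in \eqref{norm}.

(b) By Lemma \ref{lem:coef}, $1/k$ and each $D^\alpha k$ have order $n^{\gamma-1}$ on $\cN$, and $\sum_{n<T}(1+n)^{\gamma-1}\le CT^\gamma$. Lemma \ref{lem:forms}(b) and \eqref{norm} give
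\[
\bigl\||U|_\cN\bigr\|_4\le CT^{2\gamma},\qquad|V|_\cN\le CT^{2\gamma},\qquad\sup_\cN V^{-1}\le\sup_\cN|K^{-1}|^2\le CT^{2\gamma}.
\]
By the chain rule, $|V^{-1}|_\cN+|\log V|_\cN\le CT^{10\gamma}$, and so $\bigl\||U^2/V|_\cN\bigr\|_2\le CT^{14\gamma}$. Next,
\[
(T-1)\log m=\log V+2\log|c(\vartheta_0)|.
\]
The last term is $O(\log T)$, since $|c(\vartheta_0)|$ is at least one and, by Lemma \ref{lem:coef}, at most polynomial in $T$. Hence $|m-1|_\cN\le CT^{10\gamma-1}$. By \eqref{UV}, $Q-L^*_{\mu_0}$ is one of
\[
0,\qquad-\frac{U^2}{2V},\qquad(m-1)L^*_{\mu_0}-m\frac{U^2}{2V}.
\]
By (a) and \eqref{y}, in each case $\bigl\||Q-L^*_{\mu_0}|_\cN\bigr\|_2\le CT^{14\gamma}$, and $14\gamma<1/2$.
\end{proof}

\subsubsection{Away from the true value}

\begin{lemma}\label{lem:global}
For every $\delta>0$, $P(|\tilde\vartheta-\vartheta_0|\ge\delta)=o(T^{-1})$.
\end{lemma}

\begin{proof}
Let $\Theta_\delta=\{\vartheta\in\Theta:|\vartheta-\vartheta_0|\ge\delta\}$, a compact set. Fix a positive integer $N\ge2+|d_0|-\nabla_1$. For $a>0$ define the damping filter $w_a$ and two damped series by
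\[
w_a(z)=\Bigl(\frac{1-z}{1+a-z}\Bigr)^N,\qquad
f_\vartheta=w_a(z)k(z;\vartheta),\qquad
g_\vartheta=w_a(z)(1-z)^{d-1}\phi(z;\varphi).
\]
On the unit circle $|w_a|\le1$, and $|w_a(z)|$ increases to one as $a\downarrow0$ if $z\ne1$. Both damped series contain $1-z$ to a power of at least one. For fixed $a$, Lemma \ref{lem:coef} and \eqref{conv} therefore show that they have order $n^{-3/2}$ uniformly on $\Theta$, and that $\vartheta\mapsto f_\vartheta$ is continuous into $\ell^1$.

\emph{Choice of $a$.} Let $\vartheta\ne\vartheta_0$. Then $|k(e^{i\lambda};\vartheta)|\ne1$ on a set of positive measure: near $\lambda=0$ if $d\ne d_0$, and by Assumption \ref{as3}(i) otherwise. Jensen's formula, applied to $1-z$ and to $\omega$, gives $\int_{-\pi}^\pi\log|k|^2d\lambda=0$. Since $x>1+\log x$ for $x\ne1$, Parseval's identity and monotone convergence yield, as $a\downarrow0$,
\[
|f_\vartheta|_2^2\ \uparrow\ \frac1{2\pi}\int_{-\pi}^\pi|k(e^{i\lambda};\vartheta)|^2d\lambda\in(1,\infty].
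\]
The open sets $\{\vartheta:|f_\vartheta|_2>1\}$ thus increase as $a\downarrow0$ and cover $\Theta_\delta$, so one of them contains it. Fix that $a$, and fix $\eta\in(0,1)$ such that $|f_\vartheta|_2\ge1+5\eta$ on $\Theta_\delta$.

\emph{A lower bound.} Let $e_1=(1,0,\dots,0)'$. Then $w_a(\sL)c(\vartheta)=g_\vartheta(\sL)e_1$, a vector with first entry $(1+a)^{-N}$. Since $|w_a(\sL)|\le1$ by \eqref{norm},
\begin{equation}\label{lower}
\sqrt{2L^*(\vartheta)}=\min_\mu|K\epsilon-\mu c(\vartheta)|\ge\min_\mu|f_\vartheta(\sL)\epsilon-\mu g_\vartheta(\sL)e_1|\ge|f_\vartheta(\sL)\epsilon|-\Pi,
\end{equation}
where $\Pi=(1+a)^N\sup_\Theta|(g_\vartheta(\sL)e_1)'f_\vartheta(\sL)\epsilon|$ bounds the length of the projection. By Lemma \ref{lem:forms}(b), $\|\Pi\|_4\le C$.

The family $\{f_\vartheta:\vartheta\in\Theta_\delta\}$ is compact in $\ell^1$. Choose a finite subfamily $\mathcal F$ such that every member lies within $\ell^1$ distance $\eta/2$ of $\mathcal F$. By Markov's inequality and Lemma \ref{lem:forms}(a), with probability $1-o(T^{-1})$,
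\[
\Pi\le\eta\sqrt T,\qquad|\epsilon|\le(1+\eta)\sqrt T,\qquad|f(\sL)\epsilon|\ge(1+4\eta)\sqrt T\quad\text{for all }f\in\mathcal F.
\]
On this event \eqref{norm} gives $|f_\vartheta(\sL)\epsilon|\ge(1+3\eta)\sqrt T$ throughout $\Theta_\delta$. For each of the three objective functions, $Q\ge L^*$ and $2Q(\vartheta_0)\le m(\vartheta_0)|\epsilon|^2$. By \eqref{lower} and $m(\vartheta_0)\to1$, for all large $T$,
\[
\inf_{\Theta_\delta}2Q\ge(1+2\eta)^2T>m(\vartheta_0)(1+\eta)^2T\ge2Q(\vartheta_0),
\]
so that $\tilde\vartheta\notin\Theta_\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm} and Corollary \ref{cor}}\label{ap4}

Put $h=\tilde\vartheta-\vartheta_0$ and $\rho=T^{-1}|Q-L^*_{\mu_0}|_\cN$. Lemma \ref{lem:forms}(a), applied to \eqref{derivs}, shows that $T|s|^2$ and $T|H-A|^2$ are uniformly integrable and that $J_i\to C_{0,i}$ in probability. By Lemma \ref{lem:local}(b), $TE(\rho^2)\to0$.

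\emph{Step 1: expansion of the score.} For $\delta>0$ smaller than the radius of $\cN$, let
\[
\Omega_T=\bigl\{|h|\le\delta,\ |H-A|\le\delta,\ \rho\le\delta,\ |y|^2\le C_yT\bigr\}.
\]
Then $P(\Omega_T^c)=o(T^{-1})$, by Lemmata \ref{lem:global} and \ref{lem:forms}(a), Markov's inequality and \eqref{y}. On $\Omega_T$ the minimiser is interior, so $D_\vartheta Q(\tilde\vartheta)=0$. Expand the gradient of $L^*_{\mu_0}$ to second order and apply the mean value theorem to the gradient of $Q-L^*_{\mu_0}$. By Lemma \ref{lem:local}(a), on $\Omega_T$,
\begin{equation}\label{taylor}
0=T^{-1}D_\vartheta Q(\vartheta_0)+Ah+(H-A)h+\tfrac12(h'J_ih)_i+r,
\end{equation}
where $|J_i|\le C$ and $|r|\le C\rho|h|+C\varpi(|h|)|h|^2$. The first term differs from $s$ by at most $C\rho$. The last three are bounded by $C\delta|h|$, with $C$ independent of $\delta$. As $A$ is nonsingular, we can fix $\delta$ so small that
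\begin{equation}\label{hbound}
|h|\le C(|s|+\rho)\qquad\text{on }\Omega_T.
\end{equation}
Hence $h=O_P(T^{-1/2})$, and \eqref{taylor} then gives $h=\bar h+o_P(T^{-1/2})$ with $\bar h=-A^{-1}s$.

\emph{Step 2: the remainder vanishes in mean.} Define
\[
Z_T=D_\vartheta Q(\vartheta_0)+TAh+T(H-A)\bar h+\tfrac T2(\bar h'C_{0,i}\bar h)_i.
\]
On $\Omega_T$, subtracting $T$ times \eqref{taylor} shows that
\[
Z_T=T(H-A)(\bar h-h)+\tfrac T2\bigl(\bar h'C_{0,i}\bar h-h'J_ih\bigr)_i-Tr.
\]
So $Z_T\to0$ in probability, by Step 1. Moreover,
\[
|Z_T|\le CT\bigl(|s|^2+|H-A|^2+\rho^2+\mathbf 1_{\Omega_T^c}\bigr).
\]
On $\Omega_T$ this follows from the preceding display and \eqref{hbound}. On $\Omega_T^c$ it follows from the definition of $Z_T$, because $h$ is bounded and $|s|+\rho\le1+|s|^2+\rho^2$. The right-hand side is uniformly integrable, since its first two terms are and the other two tend to zero in mean. Therefore $E|Z_T|\to0$, and
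\begin{equation}\label{mean}
TA\,E(h)=-E\bigl(D_\vartheta Q(\vartheta_0)\bigr)+TE\bigl((H-A)A^{-1}s\bigr)-\tfrac T2\bigl(E(s'A^{-1}C_{0,i}A^{-1}s)\bigr)_i+o(1).
\end{equation}

\emph{Step 3: the moments.} For $t\ne u$, $E(\epsilon_t\epsilon_u\epsilon_{t'}\epsilon_{u'})$ equals one if $\{t',u'\}=\{t,u\}$ and zero otherwise. Since $K_l$ has zero diagonal, it follows that for any non-random matrix $M$,
\[
E(\epsilon'M\epsilon\cdot\epsilon'K_l\epsilon)=\tr\bigl((M+M')K_l\bigr).
\]
Now $E(s)=0$, $K_jK_l=(k_jk_l)(\sL)$ and $\tr(K_jK_l)=\tr(K_{ij}K_l)=0$. So \eqref{derivs} and \eqref{trace} give
\begin{align*}
TE(s_js_l)&=T^{-1}\tr(K_j'K_l)\to A_{jl},\\
TE\bigl((H-A)_{ij}s_l\bigr)&=T^{-1}\tr\bigl(K_i'K_jK_l+K_j'K_iK_l+K_{ij}'K_l\bigr)\to(G_i+F_i)_{jl}.
\end{align*}
Insert these limits into \eqref{mean} and use $\iota'(M_1\odot M_2)\iota=\sum_{j,l}(M_1)_{jl}(M_2)_{jl}$. Comparison with \eqref{B} shows that
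\[
TE(\tilde\vartheta-\vartheta_0)=-A^{-1}E\bigl(D_\vartheta Q(\vartheta_0)\bigr)+T\mathcal B_T(\varphi_0)+o(1).
\]
Lemma \ref{lem:score}(a) now gives Corollary \ref{cor}, and Lemma \ref{lem:score}(b) turns it into \eqref{b1}--\eqref{b3}. The orders of magnitude can be read off from \eqref{B} and \eqref{S}. \qed

\end{document}
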